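# Out of the Box and Off the Schedule: Optimal Asynchronous Composite Optimization with Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of asynchrony in sparse online optimization over a generic convex set. Suppose that $\tau$ processes share memory and that each gradient entry is non-zero with probability at most $p$. The guarantees of ASYNCADA, due to Joulani, György and Szepesvári, carry a factor $1+p\tau_*^2$, where $\tau_*\ge\tau$ bounds the conflicts of an iteration. We give a wait-free algorithm, RANGEDA, with two stronger guarantees. (a) Under bounded conflicts, its factor is $O(1+p\tau_*)$ for non-smooth, smooth and strongly-convex composite objectives. (b) For bounded gradients, it needs no bound on conflicts or delays: against an adaptive scheduler, its factor in the non-smooth and strongly-convex cases is $O(1+p\tau\log(2/p))$. For convex losses, we prove that both factors are optimal among non-blocking algorithms, including the logarithm.

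## 1 Introduction

Training a regularized model usually means solving
$$\min_{x\in\mathcal X}\ f(x)+\phi(x),$$
where $\mathcal X\subset\mathbb R^d$ is convex, $\phi$ is a known convex regularizer, and the loss $f$ is seen only through noisy gradients. When these gradients are sparse, several processes can update shared memory without locks and rarely interfere [3]. Their interference shows up as a factor $\kappa$ in the guarantees: the serial error $O(1/\sqrt T)$ after $T$ iterations becomes $O(\sqrt{\kappa/T})$. A *linear speed-up* means that $\kappa=O(1)$.

Joulani et al. [1] obtained the first such guarantee for generic $\mathcal X$ and $\phi$, in both stochastic and online optimization. Their main result [1, Theorem 2] has $\kappa=1+p\tau_*^2$. Their framework can be retuned to give $\kappa=O(1+\sqrt p\,\tau_*)$, but either form needs $\tau_*=O(p^{-1/2})$ for a linear speed-up. This raises three questions.

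First, do generic constraints really cost a square root? For box-shaped $\mathcal X$ and $\phi=0$, Duchi et al. [2] allow $\tau_*=O(1/p)$, a gap noted in [1, footnote 9]. The proximal method of Pedregosa et al. [4] also has a square-root condition.

Second, is a bound on conflicts needed? One stalled process can make $\tau_*$ as large as $T$. The bounds of Alistarh et al. [6] for adaptive schedulers depend on the maximum delay. Results for non-smooth losses under unbounded delays [7, 8, 9, 10] correspond to $\kappa=O(\tau)$, which gives no speed-up. Dahan et al. [11] remove $\tau$ from the leading term under data-dependent delays, but only for a fixed smooth objective.

Third, what is the smallest $\kappa$ that any algorithm can achieve?

### 1.1 Contributions

We answer the three questions as summarized in Table 1. Theorem 1 gives the upper bounds, and Theorem 2 gives matching lower bounds for convex losses. In particular, under arbitrary schedules a worst-case linear speed-up is possible if and only if $p\tau\log(2/p)=O(1)$.

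| Algorithm | Problem | Schedule | Order of $\kappa$ |
|---|---|---|---|
| ASYNC-DA [2] | box, $\phi=0$ | bounded delays | $1+p\tau_*$ |
| ASYNCADA [1] | generic | bounded conflicts | $1+p\tau_*^2$, or $1+\sqrt p\,\tau_*$ |
| Delayed methods [7, 10] | convex $\mathcal X$, $\phi=0$ | unbounded delays | $\tau$ |
| **RANGEDA** | generic | bounded conflicts | $1+p\tau_*$ |
| **RANGEDA** | generic | arbitrary, adaptive | $1+p\tau\log(2/p)$ |

Table 1: The cost of asynchrony for non-smooth convex losses. The fourth row is optimal for $\tau_*=\tau$, and the fifth for all $p$ and $\tau$.

The new algorithmic ingredient is a momentum term built from the running extrema of the iterates at $O(\log(2/p))$ time scales. Some change to the algorithm is needed: under arbitrary schedules, constant-step ASYNCADA pays a factor of order $\sqrt p\,\tau$ (Proposition 1).

Several tools come from earlier work. Sharing a query point is mini-batching [12], and publishing iterates by compare-and-swap appears in [13]. Charging delays to the movement of the iterates follows [14, 19]. Our inequality for running extrema is a variant of the pathwise Doob inequality of Acciaio et al. [15]; see [16] for the link between such inequalities and online learning.

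Section 2 describes the setting, and Sections 3 and 4 develop the tools. Sections 5 and 6 give the upper and lower bounds, and Section 7 discusses limitations. All proofs are in the appendices.

### 1.2 Notation and definitions

We write $[n]=\{1,\dots,n\}$ and $g_{1:t}=g_1+\dots+g_t$. The $j$-th entry of $x$ is $x^{(j)}$, and $\mathbf e_j$ is the $j$-th basis vector. For vectors, absolute values, extrema, inequalities, reciprocals and the product $\odot$ are entrywise. A scalar used as a vector stands for a constant vector.

The Euclidean norm is $\|\cdot\|$, and $\|x\|_\alpha^2=\sum_j\alpha^{(j)}(x^{(j)})^2$. For $p\in(0,1]$, set
$$K=\lfloor\log_2(2/p)\rfloor\ge1,\qquad\text{so that}\qquad 1/p<2^K\le 2/p .$$

## 2 Problem setting: noisy online optimization against a scheduler

Let $\mathcal X$ be non-empty, closed and convex. Let $\phi:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex, where $\mu=0$ is allowed. Each of $\tau$ processes runs one iteration at a time. An iteration draws a *ticket* $t$ from a shared counter, calls an oracle at a point $x_t\in\mathcal X$, and receives a gradient estimate $g_t$ for a loss $f_t$. The regret against a fixed $x^*\in\mathcal X$ is
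$$R_T=\sum_{t=1}^T\big(f_t(x_t)+\phi(x_t)-f_t(x^*)-\phi(x^*)\big).$$
If $f_t\equiv f$ is convex and $x^*$ is optimal, $R_T/T$ bounds the error of the average iterate.

**The scheduler.** Reads, additions and compare-and-swap operations on single memory words are atomic. A scheduler interleaves the steps of the processes with full knowledge of the past, including all gradients returned so far. Every iteration must eventually end.

**The oracle.** Let $\mathcal F_t$ be the history of the execution just before the oracle call of iteration $t$. It determines $x_t$ and $f_t$, so losses may be chosen adaptively. Oracle calls need not occur in ticket order.

**Assumption 1** (Sparse oracle). Each $g_t$ is square-integrable, and $\mathbb P(g_t^{(j)}\ne0\mid\mathcal F_t)\le p$ for every $j$. The mean $\bar g_t=\mathbb E[g_t\mid\mathcal F_t]$ satisfies $f_t(x_t)-f_t(x^*)\le\langle\bar g_t,x_t-x^*\rangle$.

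The last condition holds for unbiased gradients of convex losses, and of losses that are star-convex about $x^*$. Only some of our results use the next assumption.

**Assumption 2** (Bounded conflicts). For a known integer $\tau_*\ge\tau$, every non-zero entry of $g_s$ is written to shared memory before ticket $s+\tau_*$ is drawn.

This is implied by the write-conflict condition of [1]. There, tickets are drawn after reading, so a write still outstanding at ticket $s+\tau_*$ has been missed by $\tau_*$ iterations.

## 3 Preliminaries: sums of sparse gradients

The scheduler can hide individual entries according to their signs, so we bound sums of absolute values.

**Lemma 1** (Fixed sets). *Under Assumption 1, for any deterministic finite set $W$ of tickets and deterministic $\alpha\ge0$,*
$$\mathbb E\Big\|\sum_{s\in W}|g_s|\Big\|_\alpha^2\le2(1+p|W|)\sum_{s\in W}\mathbb E\|g_s\|_\alpha^2 .$$

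Without Assumption 2, the scheduler can also inspect many gradients and stall a few well-aligned ones. The next lemma limits what it gains by doing so.

**Lemma 2** (Adversarial subsets). *Suppose in addition that $\|g_s\|\le G$ almost surely. For any random subset $S\subset W$ and any integer $m\ge0$,*
$$\mathbb E\Big\|\sum_{s\in S}|g_s|\Big\|^2\le2G^2\Big(m\,\mathbb E|S|+2^{1-m}e^{p|W|}|W|\Big).$$

## 4 Strengthening the serial analysis: range momentum

Group the tickets into *epochs* of length $b$, and let $n(t)=\lceil t/b\rceil$. All iterations of epoch $n$ use the point $x_t=y_n$, where
$$y_n=\arg\min_{x\in\mathcal X}\ \langle\hat z_n-u_n,x\rangle+nb\,\phi(x)+\tfrac12\|x\|_{\eta_n}^2 .\tag{1}$$
Here $\hat z_n$ is an incomplete sum of past gradients, and $u_n$ is defined below. The vectors $\eta_n\ge0$ are deterministic and non-decreasing in $n$, and we require $\lambda_n:=\eta_n+\mu nb>0$. Computing (1) takes one call to the proximal oracle used in [1].

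**The momentum.** For $0\le k\le K$, a *block of level $k$* is a set $B=\{a,\dots,a+2^k-1\}$, where $a$ is a positive multiple of $2^k$. We write $a_B$ for its start and $k_B$ for its level. Let $v_{B,a-1}=0$ and
$$v_{B,n}=2y_n-\max_{a\le i\le n}y_i-\min_{a\le i\le n}y_i\qquad(n\ge a).$$
Define
$$u_n=\sum_{B\ni n}c_{k_B}\,\lambda_{a_B}\odot v_{B,n-1},\qquad c_k=\frac1{24}\Big(\frac1{(k+1)(k+2)}+\frac1{K+1}\Big).\tag{2}$$
Thus each coordinate is pushed away from the middle of its recent range. Note that $\sum_{k=0}^Kc_k\le1/12$.

**A deterministic bound.** Fix $T=Nb$. For the analysis, redefine $y_n=x^*$ for $n>N$, and let all sums over blocks run over those with $a_B\le N$. Define the steps, the missing gradient mass and the ranges by
$$\delta_n=y_{n+1}-y_n,\qquad P_n=g_{1:nb}-\hat z_n,\qquad \omega_B=\max_{a\le i\le a+2^k}y_i-\min_{a\le i\le a+2^k}y_i .$$
The linearized regret is $L_T=\sum_{t\le T}\big(\langle g_t,x_t-x^*\rangle+\phi(x_t)-\phi(x^*)\big)$.

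**Lemma 3** (Regret with range momentum). *For arbitrary vectors $g_t$ and $\hat z_n$,*
$$L_T\le\tfrac12\|x^*\|_{\eta_N}^2-\sum_{n=1}^N\langle P_n,\delta_n\rangle-\frac14\sum_{n=1}^N\|\delta_n\|_{\lambda_n}^2-\frac14\sum_Bc_{k_B}\|\omega_B\|_{\lambda_{a_B}}^2 .\tag{3}$$

A gradient stalled for about $2^k$ epochs does harm in proportion to the distance the iterates move in that time. The last term of (3), which the momentum creates, pays for this movement.

## 5 RANGEDA: Wait-Free Dual Averaging with Range Momentum

The shared memory holds the ticket counter, a vector $z$ initialized to zero, and write-once slots for $y_1,y_2,\dots$. Slot 1 is initialized by (1) with $\hat z_1=0$.

> **Algorithm 1: RANGEDA**, with epoch length $b\ge\tau$. Each process repeats:
>
> 1. Draw a ticket $t$. Set $n=n(t)$ and $x_t=y_n$.
> 2. Obtain $g_t$. Add its non-zero entries to $z$, one atomic addition each.
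> 3. If slot $n+1$ is empty, read $z$ without locking and use the result in (1) to compute a candidate for $y_{n+1}$. Try once to install a pointer to it by compare-and-swap.

**Cost of an iteration.** No process waits or retries. As in ASYNCADA, an iteration makes one sparse update of $z$, at most one read of $z$, and at most one proximal call. If the running extrema are stored with each iterate, (2) adds $O(Kd)$ operations to Line 3.

**Inconsistent reads.** For $n\ge2$, let $\hat z_n$ be the read behind the installed $y_n$. Let $Q_n$ be the set of tickets $s\le nb$ for which some non-zero entry of $g_s$ is missing from $\hat z_n$.

**Lemma 4** (Structure of the reads). *Under every schedule:*

*(a) Slot $n$ is filled before any ticket of epoch $n$ is drawn. Hence Line 1 is well defined, and $|P_n|\le\sum_{s\in Q_n}|g_s|$.*

*(b) For each non-zero entry of $g_s$, the indices $n\ge n(s)$ at which it is missing from $\hat z_n$ form an interval starting at $n(s)$.*

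*(c) $|Q_n|\le3b$. Under Assumption 2 with $b=\tau_*$, the set $Q_n$ lies within epochs $n-2$, $n-1$ and $n$.*

### 5.1 Analysis of RANGEDA

**Theorem 1.** *Run RANGEDA under Assumption 1 in one of the following regimes.*

- ***(A) Bounded conflicts.*** *Assumption 2 holds, $b=\tau_*$, and $\kappa=18(1+p\tau_*)$.*
- ***(B) Arbitrary schedule.*** *$\|g_t\|\le G$ almost surely, $b=\tau$, and $\kappa=6000(1+p\tau K)$.*

*Let $\eta_0>0$. The following hold for every multiple $T$ of $b$.*

*(i) If $\mathbb E\|g_t\|^2\le G^2$ and $\eta_n=\eta_0\sqrt{nb}$, then in both regimes*
$$\frac{\mathbb ER_T}T\le\frac1{\sqrt T}\Big(\frac{\eta_0}2\|x^*\|^2+\frac{2\kappa G^2}{\eta_0}\Big).$$

*(ii) Let $f_t\equiv f=\mathbb EF(\cdot,\xi)$, where each $F(\cdot,\xi)$ is convex and 1-smooth with respect to $\|\cdot\|_l$ for some $l>0$. Let $g_t=\nabla F(x_t,\xi_t)$ with a fresh sample $\xi_t$, let $x^*$ minimize $f+\phi$ over $\mathcal X$, and put $\sigma_*^2=\mathbb E\|\nabla F(x^*,\xi)\|^2$. If $\eta_n=8\kappa l+\eta_0\sqrt{nb}$, then in regime (A)*
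$$\frac{\mathbb ER_T}T\le\frac{8\kappa\|x^*\|_l^2}T+\frac1{\sqrt T}\Big(\eta_0\|x^*\|^2+\frac{8\kappa\sigma_*^2}{\eta_0}\Big).$$

*(iii) If $\mu>0$, $\mathbb E\|g_t\|^2\le G^2$ and $\eta_n=0$, then in both regimes*
$$\frac{\mathbb ER_T}T\le\frac{\kappa G^2(1+\log(T/b))}{\mu T}.$$

**Remark 1.** Up to absolute constants, regime (A) gives all three bounds of [1, Theorem 2] with $p\tau_*$ in place of $p\tau_*^2$. The range of linear speed-up grows from $\tau_*=O(p^{-1/2})$ to $\tau_*=O(1/p)$. In this regime the proof also works with $u_n=0$.

**Remark 2.** Regime (B) involves only the number of processes. The scheduler may choose which gradients to stall after seeing them, and may stall them for any length of time.

### 5.2 Comparison with ASYNCADA

ASYNCADA takes a read $\hat z$, draws a ticket $t$, and chooses $x_t$ to minimize $\langle\hat z,x\rangle+(t+\gamma)\phi(x)+\frac12\|x\|_{\eta_t}^2$ over $\mathcal X$. It attains the factor of regime (A) under the overlap condition of [5], but it cannot attain that of regime (B).

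**Proposition 1.** *(a) Suppose, as in [1], that Assumption 1 holds for a filtration in ticket order, with $\mathcal F_t$ determining $g_1,\dots,g_{t-1}$. Suppose that the read of iteration $t$ contains every $g_s$ with $s<t-\tau_*$. Then ASYNCADA with $\gamma=\tau_*$ satisfies (i)–(iii) with $b=1$ and $\kappa=\frac32(1+p\tau_*)$.*

*(b) Let $\phi=0$, let $\eta_t=\eta$ be a constant scalar, let $T$ be a multiple of $3\cdot2^K\tau$, and let $\mathcal X=\mathbb R^d$ with $d\ge T$. There are a schedule and an oracle satisfying Assumption 1, with $\|g_t\|\le G$, under which ASYNCADA has $\mathbb ER_T\ge\sqrt p\,(\tau-1)G^2T/(9\eta)$ against $x^*=0$.*

## 6 Lower bounds

Call an algorithm *non-blocking* if a process that runs alone, from any reachable state, completes its iteration. Some such condition is needed to exclude algorithms that serialize everything with a lock. The algorithm may be randomized and may know all parameters, but it learns about the losses only through the oracle.

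**Theorem 2.** *Let $T\ge2\tau/p$ be a multiple of $\tau$, let $d\ge4T/p$, let $\mathcal X=\{x:\|x\|\le r\}$, and let $\phi=0$. For every non-blocking algorithm, each of the following is achieved by some linear losses, comparator, schedule, and oracle satisfying Assumption 1.*

*(a) $\|g_t\|\le G$, every iteration $s$ ends before ticket $s+\tau$ is drawn, and*
$$\mathbb ER_T\ge\tfrac18\,Gr\sqrt{(1+p\tau)T}.$$

*(b) $\|g_t\|\le G$ and*
$$\mathbb ER_T\ge\tfrac1{23}\,Gr\sqrt{(1+p\tau K)T}.$$

*(c) $\mathbb E\|g_t\|^2\le G^2$ and $\mathbb ER_T\ge Gr\sqrt{(\tau-1)T/8}$, provided that $\tau\ge2$ and $(\tau-1)2^{K-1}$ divides $T$.*

**Remark 3.** With $\eta_0=2G\sqrt\kappa/r$, Theorem 1(i) gives $\mathbb ER_T\le2Gr\sqrt{\kappa T}$. So, for $T$ and $d$ as above, the minimax regret under arbitrary schedules is
$$\Theta\Big(Gr\sqrt{\big(1+p\tau\log(2/p)\big)\,T}\Big).$$
Part (c) shows that the almost-sure bound in regime (B) cannot be relaxed to a second-moment bound.

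## 7 Conclusion, limitations, and future work

Generic constraints and non-separable regularizers allow the same range of linear speed-up as boxes. Removing all restrictions on the schedule multiplies the term $p\tau$ by $\log(2/p)$, and this loss is unavoidable.

Our lower bounds concern online convex losses in high dimension, and parts (b) and (c) choose the losses adaptively. We do not claim that Theorem 1(ii) or (iii) is optimal. In particular, for a fixed smooth objective with bounded gradients, the leading term of [11] has a better dependence on $\tau$ when $p\tau$ is large.

RANGEDA uses an exact counter and compare-and-swap, its guarantees are stated at the ends of epochs, and its constants are not optimized. We leave open the extension to the inexact clocks, ADAGRAD step-sizes and entropic regularizers treated in [1].

## A Proofs for the generic framework

For Lemmas 1 and 2, number the oracle calls of $W$ by $i=1,\dots,|W|$ in the order in which they occur. Let $\mathcal G_i$ be the history just before call $i$. These histories form a filtration, and $\mathcal G_i$ agrees with $\mathcal F_t$ on the event that call $i$ has ticket $t$.

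Fix a coordinate, and let $X_i$ be the absolute value of that coordinate of the $i$-th gradient. Then $X_i$ is determined before call $i+1$, and $\mathbb P(X_i\ne0\mid\mathcal G_i)\le p$.

*Proof of Lemma 1.* Let $\bar X_i=\mathbb E[X_i\mid\mathcal G_i]$. By Cauchy–Schwarz, $\bar X_i^2\le p\,\mathbb E[X_i^2\mid\mathcal G_i]$. The martingale differences $X_i-\bar X_i$ are orthogonal, so
$$\mathbb E\Big(\sum_iX_i\Big)^2\le2\sum_i\mathbb E(X_i-\bar X_i)^2+2|W|\sum_i\mathbb E\bar X_i^2\le2(1+p|W|)\sum_i\mathbb EX_i^2 .$$
Sum over the coordinates with weights $\alpha$. ∎

*Proof of Lemma 2.* Let $\rho_i=1+|\{i'>i:X_{i'}\ne0\}|$. The non-zero $X_i$ have distinct ranks $\rho_i$. Hence at most $m$ of them have $\rho_i\le m$, and the numbers $2^{m-\rho_i}$ of the others sum to at most 1. Applying Cauchy–Schwarz to the two classes separately gives
$$\Big(\sum_{i\in S}X_i\Big)^2\le2m\sum_{i\in S}X_i^2+2\sum_{i=1}^{|W|}2^{\rho_i-m}X_i^2 .$$
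Conditioning on the later calls one at a time, from the last one backwards,
$$\mathbb E[2^{\rho_i}X_i^2]\le2(1+p)^{|W|-i}\,\mathbb EX_i^2\le2e^{p|W|}\,\mathbb EX_i^2 .$$
Sum over the coordinates and use $\|g_s\|\le G$. ∎

*Proof of Lemma 3.* Let $\Phi_n$ be the objective in (1). By strong convexity, $\Phi_n(y_{n+1})-\Phi_n(y_n)\ge\frac12\|\delta_n\|_{\lambda_n}^2$ for $n\le N$. We sum these inequalities and substitute $\hat z_n=g_{1:nb}-P_n$. Since $y_{N+1}=x^*$,
$$\sum_{n=1}^N\Big(\langle g_{1:nb},\delta_n\rangle+nb\big(\phi(y_{n+1})-\phi(y_n)\big)\Big)=-L_T .$$
Since $\eta_n$ is non-decreasing, $\sum_n(\|y_{n+1}\|_{\eta_n}^2-\|y_n\|_{\eta_n}^2)\le\|x^*\|_{\eta_N}^2$. Hence, for any choice of the $u_n$,
$$L_T\le\tfrac12\|x^*\|_{\eta_N}^2-\sum_{n=1}^N\langle P_n+u_n,\delta_n\rangle-\frac12\sum_{n=1}^N\|\delta_n\|_{\lambda_n}^2 .\tag{4}$$

Now fix a coordinate and a block $B$ with start $a$ and level $k$, and drop them from the notation. Put
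$$U_n=y_n-\min_{a\le i\le n}y_i,\qquad D_n=\max_{a\le i\le n}y_i-y_n .$$
Then $v_n=U_n-D_n$ and $U_a=D_a=0$. Also $U_{n+1}=(U_n+\delta_n)_+$ and $D_{n+1}=(D_n-\delta_n)_+$, so
$$U_{n+1}^2+D_{n+1}^2\le U_n^2+D_n^2+2v_n\delta_n+2\delta_n^2 .$$
Summing over $n\in B$ and using $\omega=U_{a+2^k}+D_{a+2^k}$ gives
$$\sum_{n\in B}v_n\delta_n\ge\tfrac14\omega^2-\sum_{n\in B}\delta_n^2 .$$
We have $v_a=v_{a-1}=0$, and $|v_n-v_{n-1}|\le2|\delta_{n-1}|$ for $n>a$. Since $2|\delta_{n-1}\delta_n|\le\delta_{n-1}^2+\delta_n^2$, it follows that
$$\sum_{n\in B}v_{n-1}\delta_n\ge\tfrac14\omega^2-3\sum_{n\in B}\delta_n^2 .$$

Multiply by $c_k\lambda_a$ and sum over coordinates and blocks. Each $n$ lies in at most one block of each level, $\lambda_a\le\lambda_n$ for $n\in B$, and $\delta_n=0$ for $n>N$. As $3\sum_kc_k\le1/4$,
$$\sum_{n=1}^N\langle u_n,\delta_n\rangle\ge\frac14\sum_Bc_{k_B}\|\omega_B\|_{\lambda_{a_B}}^2-\frac14\sum_{n=1}^N\|\delta_n\|_{\lambda_n}^2 .$$
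Substituting into (4) proves (3). ∎

## B Proofs for RANGEDA

*Proof of Lemma 4.* (a) Slot 1 is filled initially. When the first ticket of epoch $n\ge2$ is drawn, at most $\tau-1<b$ earlier iterations are running. So some iteration of epoch $n-1$ has completed Line 3, and slot $n$ is filled. In particular, $\hat z_n$ contains entries only from epochs before $n$, which gives the bound on $|P_n|$.

(b) The read $\hat z_n$ ends before the first ticket of epoch $n$ is drawn, and the read $\hat z_{n+1}$ starts after it. So every entry contained in $\hat z_n$ is contained in $\hat z_{n+1}$. By (a), all of $g_s$ is missing from $\hat z_{n(s)}$.

(c) The claim is immediate for $n\le2$. For $n\ge3$, the read $\hat z_n$ starts after ticket $(n-2)b+1$ is drawn. At that moment at most $\tau-1$ earlier iterations are unfinished, so $|Q_n|\le2b+\tau-1$. Under Assumption 2, all tickets $s\le(n-3)b$ have been written by then. ∎

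### B.1 Proof of Theorem 1

The minimizer in (1) is a Lipschitz function of $\hat z_n-u_n$, so by induction every $y_n$ is square-integrable. Hence $\mathbb E\langle g_t-\bar g_t,x_t-x^*\rangle=0$, and Assumption 1 gives $\mathbb ER_T\le\mathbb EL_T$.

**Regime (A).** Drop the last term of (3), and use
$$-\langle P_n,\delta_n\rangle-\tfrac14\|\delta_n\|_{\lambda_n}^2\le\|P_n\|_{1/\lambda_n}^2 .$$
Let $W_n$ be the set of tickets in epochs $n-2$, $n-1$ and $n$. By Lemmas 4 and 1,
$$\mathbb E\|P_n\|_{1/\lambda_n}^2\le2(1+3p\tau_*)\sum_{s\in W_n}\mathbb E\|g_s\|_{1/\lambda_{n(s)}}^2 .$$
Each ticket lies in at most three of the sets $W_n$. Therefore
$$\mathbb ER_T\le\tfrac12\|x^*\|_{\eta_N}^2+\kappa\sum_{t=1}^T\mathbb E\|g_t\|_{1/\lambda_{n(t)}}^2 .\tag{5}$$

**Regime (B).** Here $\eta_n$ and $\lambda_n$ are scalars. Put $\Lambda=\sum_{n\le N}1/\lambda_n$.

*Step 1: assigning gradients to blocks.* For each epoch $n$, we partition $\{n,n+1,\dots\}$ into blocks. Let $a_k$ be the least multiple of $2^k$ that is at least $n-1+2^k$. Then $a_0=n$ and $2^k\le a_k-n+1<2^{k+1}$, so the $a_k$ increase. For $k<K$, cut $[a_k,a_{k+1})$ into blocks of level $k$. Cut $[a_K,\infty)$ into blocks of level $K$. Call this partition $\mathcal P_n$. A block of $\mathcal P_n$ with start $a$ and level $k$ satisfies
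$$a-n+1\ge2^k,\qquad\text{and}\qquad a-n+1<3\cdot2^k\ \text{ if }k<K .\tag{6}$$
Define
$$S_B=\{s\in Q_{a_B}:B\in\mathcal P_{n(s)}\},\qquad V_B=\sum_{s\in S_B}|g_s| .$$

Consider a non-zero entry $g_s^{(j)}$ with $s\le T$, and let $n'\le N$ be the last index at which it is missing. By Lemma 4(b), its contribution to $-\sum_n\langle P_n,\delta_n\rangle$ telescopes to $g_s^{(j)}(y_{n(s)}^{(j)}-y_{n'+1}^{(j)})$. This is at most $|g_s^{(j)}|\sum_B\omega_B^{(j)}$, where the sum is over the blocks of $\mathcal P_{n(s)}$ with $a_B\le n'$. Each of these blocks has $s\in S_B$. Thus
$$-\sum_n\langle P_n,\delta_n\rangle\le\sum_B\langle V_B,\omega_B\rangle .$$
Inserting this into (3) and maximizing over each $\omega_B$ gives
$$L_T\le\frac{\eta_N}2\|x^*\|^2+\sum_B\frac{\|V_B\|^2}{c_{k_B}\lambda_{a_B}} .\tag{7}$$

*Step 2: bounding one block.* Let $m_k=k+\lceil2^{k+2}p\tau\rceil$. We claim that every block of level $k$ satisfies
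$$\mathbb E\|V_B\|^2\le2G^2\big(m_k\,\mathbb E|S_B|+4\tau\big).\tag{8}$$
If $k<K$, then by (6) at most $2^{k+1}$ epochs $n$ have $B\in\mathcal P_n$. So $S_B$ lies in a deterministic set $W$ with $|W|\le2^{k+1}\tau$. Since $e^{p|W|}\le2^{2p|W|}\le2^{m_k-k}$, Lemma 2 gives (8).

If $k=K$, then $|S_B|\le3\tau$ by Lemma 4(c), and $3\tau\le m_K$ because $2^Kp>1$. Hence $\|V_B\|^2\le G^2|S_B|^2\le G^2m_K|S_B|$, and (8) holds again.

*Step 3: counting assignments.* We claim that in every execution
$$\sum_B\frac{2^{k_B}|S_B|}{\lambda_{a_B}}\le2\sum_{i=1}^N\frac{|Q_i|}{\lambda_i}\le6\tau\Lambda .\tag{9}$$
Fix $s$ and let $n=n(s)$. The blocks $B$ with $s\in S_B$ are disjoint. The contribution of $s$ to the left side is the sum of $1/\lambda_{a_B}$ over all elements $i$ of these blocks.

Map such an $i$ to $i'=n+\lceil(i-n)/2\rceil$. By (6), $i-n\le2(a_B-n)$, so $n\le i'\le a_B\le N$. Consequently $s\in Q_{i'}$ by Lemma 4(b), and $1/\lambda_{a_B}\le1/\lambda_{i'}$. The map is at most two-to-one, which proves the first inequality. The second follows from Lemma 4(c).

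*Step 4: summing.* Since $(k+1)^2(k+2)\le10\cdot2^k$ and $K+1\le2K$,
$$\frac{m_k}{c_k}\le24(k+1)^2(k+2)+96\cdot2^kp\tau(K+1)\le240\cdot2^k(1+p\tau K).$$
By (9), the terms $m_k\mathbb E|S_B|$ in (8) therefore contribute at most $2880(1+p\tau K)G^2\tau\Lambda$ to the expectation of (7).

Because $\lambda_n$ is non-decreasing, the sum of $1/\lambda_{a_B}$ over the blocks of level $k$ is at most $2^{-k}\Lambda$. So the terms $4\tau$ in (8) contribute at most
$$8G^2\tau\Lambda\sum_{k\ge0}24(k+1)(k+2)2^{-k}=3072\,G^2\tau\Lambda .$$
Finally, $\tau\Lambda=\sum_{t\le T}1/\lambda_{n(t)}$, and we obtain
$$\mathbb ER_T\le\frac{\eta_N}2\|x^*\|^2+\kappa G^2\sum_{t=1}^T\frac1{\lambda_{n(t)}} .\tag{10}$$

**The three rates.** In cases (i) and (iii), inequality (5) implies (10), so (10) holds in both regimes. For (i), use $\lambda_{n(t)}\ge\eta_0\sqrt t$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. For (iii), use
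$$\sum_{t\le T}\frac1{\lambda_{n(t)}}=\sum_{n\le N}\frac1{\mu n}\le\frac{1+\log N}\mu .$$

For (ii), we use a standard fact [18, Theorem 2.1.5, after rescaling the coordinates]: a convex function $h$ that is 1-smooth with respect to $\|\cdot\|_l$ satisfies
$$\|\nabla h(x)-\nabla h(x^*)\|_{1/l}^2\le2\big(h(x)-h(x^*)-\langle\nabla h(x^*),x-x^*\rangle\big).$$
Apply this to $F(\cdot,\xi_t)$ at $x_t$ and take expectations. Optimality of $x^*$ gives $-\langle\nabla f(x^*),x_t-x^*\rangle\le\phi(x_t)-\phi(x^*)$, so
$$\sum_{t\le T}\mathbb E\|g_t-\nabla F(x^*,\xi_t)\|_{1/l}^2\le2\,\mathbb ER_T .$$
Since $\lambda_{n(t)}\ge8\kappa l$ and $\lambda_{n(t)}\ge\eta_0\sqrt t$,
$$\|g_t\|_{1/\lambda_{n(t)}}^2\le\frac1{4\kappa}\|g_t-\nabla F(x^*,\xi_t)\|_{1/l}^2+\frac{2\|\nabla F(x^*,\xi_t)\|^2}{\eta_0\sqrt t}.$$
Thus (5) gives
$$\mathbb ER_T\le\tfrac12\|x^*\|_{\eta_N}^2+\tfrac12\mathbb ER_T+\frac{4\kappa\sigma_*^2\sqrt T}{\eta_0}.$$
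The quantity $\mathbb ER_T$ is finite by (5), and rearranging proves (ii). ∎

## C Proofs of the lower bounds

*Proof of Theorem 2.* Let $M=2^K$, so that $p/2\le1/M<p$. Choose $2T$ disjoint groups of $M$ coordinates. Let $w_i$ be the unit vector with entries $M^{-1/2}$ on group $i$.

Each instance depends on independent uniform signs $\epsilon_i$, drawn in advance. Given the signs, the comparator is fixed and the loss is $f_t=\langle\bar g_t,\cdot\rangle$. We bound the regret averaged over the signs, so some choice of signs attains the bound.

The scheduler starts each iteration on a free process and runs it alone until its oracle call returns. It then either runs the iteration to its end or *suspends* it immediately. A suspended iteration is later *released* and run alone to its end. Until then, no other process can observe its gradient.

**Instance 1: noise.** This is a standard testing argument; compare [2, Proposition 1]. Nothing is suspended. Let $\theta=\frac12\sqrt{M/T}\le\frac12$. Return $g_t=G\sigma_t\mathbf e_{j_t}$, where $j_t$ is uniform on $[M]$ and $\sigma_t\in\{\pm1\}$ has mean $\theta\epsilon_{j_t}$. With $\epsilon=\sum_{j\le M}\epsilon_j\mathbf e_j$, we have $\bar g_t=G\theta\epsilon/M$.

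Let $Z=(g_1,\dots,g_T)$. Given $\epsilon$, the observations are independent, and each has Kullback–Leibler divergence at most $\theta^2$ from an observation with an unbiased sign. Writing $I$ for mutual information, Pinsker's inequality and the independence of the signs give
$$\mathbb E\big\|\mathbb E[\epsilon\mid Z]\big\|^2\le2\sum_jI(\epsilon_j;Z)\le2I(\epsilon;Z)\le2T\theta^2=M/2 .$$
Hence $\mathbb E\langle\epsilon,x_t\rangle\ge-r\sqrt{M/2}$. Against $x^*=-r\epsilon/\sqrt M$,
$$\mathbb ER_T\ge\tfrac12(1-2^{-1/2})\,Gr\sqrt T\ge\tfrac17\,Gr\sqrt T .\tag{11}$$

**Instance 2: one time scale.** We adapt the repetition argument of [17]. Divide the iterations into rounds of length $\tau$. In round $i$, return $G\epsilon_i\mathbf e_j$ with $j$ uniform in group $i$. Suspend every iteration until the last call of its round has returned.

The points of round $i$ are independent of $\epsilon_i$, so $\mathbb Ef_t(x_t)=0$. Against $x^*=-r\sqrt{\tau/T}\sum_{i\le T/\tau}\epsilon_iw_i$,
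$$\mathbb ER_T=Gr\sqrt{\tau T/M}\ge Gr\sqrt{p\tau T/2}.$$
Together with (11) and $\max\{1/49,\,p\tau/2\}\ge(1+p\tau)/51$, this proves (a).

**Instance 3: $K$ time scales.** If $\tau<4K$, then $p\tau K<8K^22^{-K}\le9$, and (11) already proves (b). Otherwise, put $h=\lfloor\tau/(4K)\rfloor\ge\tau/(8K)$.

Call iteration $t$ *active* if fewer than $\tau-1$ iterations are suspended when it starts. An inactive iteration receives $g_t=0$ and ends at once. An active iteration draws a level $k\in[K]$ with probability $2^{-k}$. With the remaining probability, it too receives zero and ends. At level $k$:

- In every group $i$ with $h2^{k-1}<i-t\le h2^k$, choose $2^k$ coordinates uniformly at random.
- Set these entries of $g_t$ to $\epsilon_iG/\sqrt{h2^{2k-1}}$, and all other entries to zero.
- Suspend the iteration until the call of iteration $\min\{t+h2^k,T\}$ has returned.

At most $\tau-1$ iterations are ever suspended, so a free process always exists. A gradient of level $k$ has $h2^{2k-1}$ non-zero entries, so its norm is $G$. For a given $t$, each group belongs to at most one level. Each coordinate is therefore non-zero with probability at most $2^{-k}\cdot2^k/M<p$, and Assumption 1 holds.

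Gradients released before iteration $t$ involve only groups $i<t$, and the schedule does not depend on the signs. So $x_t$ and the event that $t$ is active are jointly independent of $(\epsilon_i)_{i>t}$. On that event, $\bar g_t$ is a fixed linear function of these signs, and otherwise it is zero. Hence $\mathbb Ef_t(x_t)=0$.

The expected number of iterations suspended at the start of $t$ is at most $\sum_{k=1}^K2^{-k}h2^k=Kh\le\tau/4$. By Markov's inequality, $t$ is active with probability at least $1/2$.

Let $w=\sum_{i\le2T}\epsilon_iw_i$ and $x^*=-rw/\sqrt{2T}$. A gradient of level $k$ has
$$\langle g_t,w\rangle=\|g_t\|_1/\sqrt M=2^kG\sqrt{h/(2M)},$$
so all $K$ levels contribute equally in expectation. Therefore
$$\mathbb ER_T\ge\frac T2\cdot\frac r{\sqrt{2T}}\cdot KG\sqrt{\frac h{2M}}\ge\frac1{16}\,Gr\sqrt{p\tau KT}.$$
Together with (11) and $\max\{1/49,\,p\tau K/256\}\ge(1+p\tau K)/305$, this proves (b).

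**Instance 4: rare large gradients.** Use rounds of length $H=(\tau-1)M/2$, and define active iterations as above. An active iteration in round $i$ receives $\sqrt M\,G\epsilon_iw_i$ with probability $1/M$. All other gradients are zero. Iterations with non-zero gradients are suspended until the end of their round.

Then $\mathbb E\|g_t\|^2\le G^2$, and $\mathbb Ef_t(x_t)=0$ as in Instance 2. The expected number of suspended iterations is at most $H/M=(\tau-1)/2$, so each iteration is active with probability at least $1/2$. Against $x^*=-r\sqrt{H/T}\sum_{i\le T/H}\epsilon_iw_i$, we get $\mathbb ER_T\ge\frac12Gr\sqrt{HT/M}$, which is (c). ∎

## D Proofs for ASYNCADA

*Proof of Proposition 1.* (a) As in [1], compare $x_t$ with the serial iterate $\tilde x_t$ that minimizes $\langle g_{1:t-1},x\rangle+t\phi(x)+\frac12\|x\|_{\eta_t}^2$ over $\mathcal X$. By (4) with $b=1$, $u_t=0$ and $P_t=g_t$, the linearized regret of $(\tilde x_t)$ is at most
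$$\tfrac12\|x^*\|_{\eta_T}^2+\tfrac12\sum_t\|g_t\|_{1/\lambda_t}^2 .$$

Let $\Delta_t=x_t-\tilde x_t$, and let $E_t$ be $g_{1:t-1}$ minus the read of iteration $t$. Adding the strong-convexity inequalities for the two minimizers gives
$$\gamma\big(\phi(x_t)-\phi(\tilde x_t)\big)\le\langle E_t,\Delta_t\rangle-\|\Delta_t\|_{\lambda_t}^2 .$$
Consequently,
$$\langle\bar g_t,\Delta_t\rangle+\phi(x_t)-\phi(\tilde x_t)\le\frac{\|\gamma\bar g_t+E_t\|_{1/\lambda_t}^2}{4\gamma}\le\frac\gamma2\|\bar g_t\|_{1/\lambda_t}^2+\frac1{2\gamma}\|E_t\|_{1/\lambda_t}^2 .$$

Since $\mathcal F_t$ determines $\Delta_t$, we have $\mathbb E\langle g_t,\Delta_t\rangle=\mathbb E\langle\bar g_t,\Delta_t\rangle$. Cauchy–Schwarz gives $\mathbb E\|\bar g_t\|_{1/\lambda_t}^2\le p\,\mathbb E\|g_t\|_{1/\lambda_t}^2$. The proof of Lemma 1, applied in ticket order, gives
$$\sum_t\mathbb E\|E_t\|_{1/\lambda_t}^2\le2\tau_*(1+p\tau_*)\sum_t\mathbb E\|g_t\|_{1/\lambda_t}^2 .$$
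With $\gamma=\tau_*$, these bounds yield (5) with $\kappa=\frac32(1+p\tau_*)$. The three rates follow as in Appendix B.1.

(b) We use the groups and the terminology of Appendix C. Run cycles of three phases, each of length $H=M\tau$. Each cycle uses a fresh group with unit vector $w$.

1. Active iterations receive $Gw$ with probability $1/M$, in which case they are suspended. All other gradients are zero. Let $J$ be the number suspended.
2. Iterations receive $G\mathbf e_j$, with $j$ uniform in the group, and end at once. At the end of this phase, the $J$ suspended iterations are released.
3. Iterations receive $-G\mathbf e_j$, with $j$ uniform in the group, and end at once.

Put $\beta=G/\sqrt M$. Every read is current, so $x_t=-z/\eta$, and phase 1 has zero loss. At step $i=0,\dots,H-1$, phase 2 has loss $-\beta^2i/\eta$, and phase 3 has loss $\beta(H\beta+JG-i\beta)/\eta$. The loss of a cycle is therefore at least $\beta HJG/\eta$.

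The variable $J$ is distributed as the minimum of $\tau-1$ and a binomial variable with integer mean $\tau$. Such a binomial variable has median $\tau$, so $\mathbb EJ\ge(\tau-1)/2$. Summing over the $T/(3H)$ cycles,
$$\mathbb ER_T\ge\frac{(\tau-1)G^2T}{6\eta\sqrt M}\ge\frac{\sqrt p\,(\tau-1)G^2T}{9\eta}.\qquad∎$$
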